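# Which Manifolds Admit a Single-Chart Conditional Kernel Stein Discrepancy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional kernel Stein discrepancy handles manifold-valued responses by differentiating in one coordinate chart that covers almost every point. We determine how far this construction extends beyond the torus, on which it was demonstrated. A closed manifold has a chart whose Stein feature map is smooth and characterizes the model if and only if the manifold is of toric type, that is, an explicit quotient by an abelian group. Thus the sphere $\mathbb S^d$ qualifies exactly when $d=2$ or $d$ is odd, the rotation group $SO(n)$ exactly when $n\le4$, and a Grassmannian exactly when it is a projective space. Part of the obstruction needs no smoothness. On surfaces of negative Euler characteristic, and on infinitely many Grassmannians, no chart gives a discrepancy that both is bounded by a multiple of the Wasserstein distance and controls weak convergence. When a chart fails to characterize, it fails for every conditional model and every operator-valued kernel on the covariates.

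## 1 INTRODUCTION

Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016) compare data with a model whose normalizing constant is unknown. Jitkrittum et al. (2020) adapted them to conditional densities on Euclidean spaces. Matteucci and Kalinke (2026) then showed that a family of characterizing Stein feature maps on a general response space lifts to a characterizing conditional KSD (CKSD).

For manifolds, they use the first-order feature map of Xu and Matsuda (2021), which is the Euclidean formula written in a single chart. They state that it is characterizing whenever the chart covers a manifold without boundary almost everywhere, and they run their experiment on the torus. Qu et al. (2024) had objected to this feature map because a compact manifold has no global chart. Coordinate-free alternatives use a second-order operator (Barp et al., 2022) or a spanning family of vector fields (Qu and Vemuri, 2025). To our knowledge, no manifold was known on which *every* chart must fail.

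We show that the matter is decided by the topology of the response space. Our contributions are the following.

- We give an exact criterion for a smooth single-chart feature map to be characterizing (Theorem 5). It involves only the volume element of the chart.
- We exhibit manifolds on which no chart, of any regularity, has the two usual convergence properties of a Stein discrepancy (Theorem 6).
- Our main result (Theorem 8) classifies the closed manifolds that carry a smooth characterizing chart. It settles all spheres, rotation groups, real Stiefel manifolds, real and complex Grassmannians, and surfaces (Corollary 11).

The geometry that emerges is known in other settings. Zung and Minh (2014) study $\mathbb R^d$-actions on $d$-manifolds whose singularities are *assumed* nondegenerate. Ishida et al. (2013) assume linear local models in defining topological toric manifolds. Our quotient presentation follows Cox (1995), and the passage from commuting matrices to an algebra is as in Hassett and Tschinkel (1999). The main new step is that the statistical requirement *forces* such local models.

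**Outline** Section 2 recalls the construction. Section 3 states the results, and Section 4 applies them to standard response spaces. Proofs are in Appendix A, and the external results that they use are in Appendix B.

## 2 BACKGROUND

### 2.1 Notation

**Geometry** A manifold is *closed* if it is compact, connected and without boundary. We write $\mathrm{vol}$ and $\operatorname{div}$ for the Riemannian volume and divergence, $\chi$ for the Euler characteristic, and $\pi_i$ for the homotopy groups. Smooth means $C^\infty$. The manifold of orthonormal $p$-frames in $\mathbb R^n$ is $\mathrm{St}(p,n)$, so $\mathrm{St}(n-1,n)\cong SO(n)$. The manifold of $p$-dimensional subspaces of $F^n$, for $F\in\{\mathbb R,\mathbb C\}$, is $\mathrm{Gr}(p,F^n)$. We set $[m]=\{1,\dots,m\}$ and write $\dim$ for real dimension.

**Probability** The probability measures on $\mathcal Y$ form the set $\mathcal M_1^+(\mathcal Y)$. Those with a smooth positive density form the subset $\mathcal S$. The Wasserstein distance is $W_1$, and $\mathcal H_\ell$ is the reproducing kernel Hilbert space of a kernel $\ell$.

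### 2.2 The CKSD in One Chart

The following assumption is in force throughout.

**Assumption 1.** (i) $\mathcal Y$ is a closed smooth Riemannian manifold of dimension $d\ge1$. (ii) The kernel $\ell$ on $\mathcal Y$ is smooth, and $\mathcal H_\ell$ is dense in $C^1(\mathcal Y)$. (iii) The covariate space $\mathcal X$ is locally compact and second-countable. The model $Q_{Y|x}\in\mathcal S$ has jointly measurable densities $q_x$ with $\sup_{x,y}|\nabla\log q_x(y)|<\infty$.

Part (ii) holds for the kernel $e^{\gamma y^{\mathsf T}y'}$, $\gamma>0$, on an embedded manifold, since its space contains all polynomials.

A *chart* is a diffeomorphism $\theta\mapsto y(\theta)$ from an open set $\Omega\subseteq\mathbb R^d$ onto an open set $U\subseteq\mathcal Y$ of full volume. On $U$, define
$$
V_i=\partial_{\theta_i},\qquad J=|V_1\wedge\dots\wedge V_d|,\qquad \sigma_i=\partial_{\theta_i}\log J=\operatorname{div}V_i .
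$$
For $v\in\mathbb R^d$, put $V_v=\sum_iv_iV_i$ and $\sigma_v=\sum_iv_i\sigma_i$. The Stein feature map of $Q\in\mathcal S$, with density $q$, is
$$
\psi_Q(y)=\nabla_\theta\ell(\cdot,y)+\ell(\cdot,y)\,\nabla_\theta\log\big(q(y)J(y)\big)\in\mathcal H_\ell^d. \tag{1}
$$
It gives the discrepancy $\mathrm{KSD}_Q(P)=\|\mathbb E_P\psi_Q(Y)\|$. For a conditional model and a bounded operator-valued kernel $K(x,x')=\gamma_x^*\gamma_{x'}$, the CKSD is
$$
D_Q(P)=\big\|\mathbb E_{(X,Y)\sim P}\,\gamma_X\psi_{Q_{Y|X}}(Y)\big\| .
$$

## 3 CHARACTERIZING CHARTS

### 3.1 Problem Statement

Following Gorham and Mackey (2017), one wants a Stein discrepancy to detect both convergence and non-convergence. We use the following two properties, which involve only smooth positive densities.

- **(U)** $\psi_Q$ is integrable, and there is a $C$ with $\mathrm{KSD}_Q(P)\le C\,W_1(P,Q)$ for all $P\in\mathcal S$.
- **(L)** If $P_n\in\mathcal S$ and $\mathrm{KSD}_Q(P_n)\to0$, then $P_n\to Q$ weakly.

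**Definition 2.** A chart is *Lipschitz* (resp. *smooth*) if $\psi_Q$ extends to a Lipschitz (resp. smooth) map on all of $\mathcal Y$. Such a chart is *characterizing* if, for $P\in\mathcal M_1^+(\mathcal Y)$, we have $\mathbb E_P\psi_Q=0$ exactly when $P=Q$.

The angular chart of the torus is smooth and characterizing. The next lemma (proved in Appendix A.1) shows that these notions depend on neither $Q$ nor $\ell$.

**Lemma 3 (Reduction to the chart).** *Let $Q\in\mathcal S$.*

*(a) A chart is Lipschitz (resp. smooth) iff all $V_i$ and $\sigma_i$ have Lipschitz (resp. smooth) extensions to $\mathcal Y$.*

*(b) For a Lipschitz chart, $\mathbb E_P\psi_Q=0$ iff $\mu=q^{-1}P$ satisfies*
$$
\int(V_if+\sigma_if)\,d\mu=0\quad\text{for all }f\in C^1(\mathcal Y),\ i\in[d]. \tag{2}
$$

*(c) A chart satisfies (U) and (L) iff it is Lipschitz and characterizing.*

We call a nonzero finite positive solution of (2) a *Stein measure*. By the divergence theorem, $\mathrm{vol}$ is one. A Lipschitz chart is therefore characterizing iff all Stein measures are multiples of $\mathrm{vol}$.

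**Remark 4.**

(a) **Characterizing charts.** These give uniformly bounded feature maps that satisfy Assumption 3(ii) of Matteucci and Kalinke (2026). Their Corollary 8 then applies to every $C_0$-universal $K$.

(b) **Other Lipschitz charts.** Let $\mu$ be a Stein measure that is not a multiple of $\mathrm{vol}$. Given any conditional model, set $P_{Y|X=x}\propto q_x\mu$. The model is wrong at every covariate, yet $D_Q(P)=0$ for every $K$ and every covariate distribution.

### 3.2 A Criterion and an Obstruction for All Charts

For a Lipschitz chart, let $Z=\{J=0\}$ be the set where the extended coordinate fields are linearly dependent. The following result is proved in Appendix A.3.

**Theorem 5 (Criterion).** *For a Lipschitz chart, consider these statements.*

*(a) The chart is characterizing.*

*(b) $\mathcal Y\setminus Z$ is connected, and $\int_\Omega J^\varepsilon\,d\theta<\infty$ for every $\varepsilon\in(0,1)$.*

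*(c) $\mathcal Y\setminus Z$ is connected, and for each $z\in Z$ there is a $v\in\mathbb R^d$ with $V_v(z)=0$ and $\sigma_v(z)\ne0$.*

*Then (a) ⇒ (b) ⇒ (c). For a smooth chart, the three are equivalent.*

These conditions restrict the manifold, as we show in Appendix A.4.

**Theorem 6 (Obstruction for all charts).** *Suppose that some chart of $\mathcal Y$ satisfies (U) and (L) for some $Q\in\mathcal S$.*

*(a) $\mathcal Y$ admits an effective continuous circle action.*

*(b) If $\mathcal Y$ is orientable, then $\pi_1(\mathcal Y)$ is abelian. If also $\chi(\mathcal Y)\ne0$, then $\pi_1(\mathcal Y)$ is trivial.*

*In particular, no such chart exists on a surface with $\chi<0$, or on $\mathrm{Gr}(p,\mathbb R^n)$ with $p,n$ even and $0<p<n$.*

### 3.3 Classification

Let $m\ge0$ and $F_1,\dots,F_m\in\{\mathbb R,\mathbb C\}$. Let $\Sigma$ be a simplicial complex on $[m]$ that contains $\emptyset$ and all singletons. Put
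$$
L=\prod_{l=1}^mF_l^\times,\qquad E_\Sigma=\Big\{w\in\prod_{l=1}^mF_l:\ \{l:w_l=0\}\in\Sigma\Big\}.
$$
Given a connected abelian Lie group $G$ and a smooth homomorphism $\lambda:L\to G$, let $a\in L$ act on $G\times E_\Sigma$ by $(g,w)\mapsto(g\lambda(a)^{-1},aw)$.

**Definition 7 (Toric type).** A closed manifold is *of toric type* if it is diffeomorphic to $(G\times E_\Sigma)/L$ for such data with a free and proper action.

The case $m=0$ gives the tori. Our main result is proved in Appendix A.5.

**Theorem 8 (Classification).** *$\mathcal Y$ has a smooth characterizing chart iff it is of toric type.*

The next corollary (proved in Appendix A.6) gives necessary conditions that are easy to check.

**Corollary 9.** *Let $\mathcal Y$ have a smooth characterizing chart, and suppose that it is not a torus.*

*(a) A torus of dimension at least $d/2$ acts smoothly and effectively on $\mathcal Y$.*

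*(b) If $\mathcal Y$ is orientable, there is an odd $s\ge3$ such that $\pi_i(\mathcal Y)=0$ for $3\le i<s$, and $\pi_i(\mathbb S^s)$ is a direct summand of $\pi_i(\mathcal Y)$ for all $i\ge3$.*

*(c) If $\pi_1(\mathcal Y)\cong\mathbb Z/2$, then $\pi_2(\mathcal Y)$ is trivial or infinite, and the first nontrivial $\pi_i(\mathcal Y)$ with $i\ge3$ is infinite.*

The obstructions disappear if one gives up continuity and asks only to separate fixed densities (Appendix A.7).

**Proposition 10 (Bounded charts).** *Every $\mathcal Y$ has a chart with the following property. For each $Q\in\mathcal S$, the map $\psi_Q$ is bounded on $U$, and an absolutely continuous $P$ satisfies $\mathbb E_P\psi_Q=0$ iff $P=Q$.*

We do not classify the manifolds with a merely Lipschitz characterizing chart when $d\ge3$.

## 4 EXAMPLE APPLICATIONS

### 4.1 Four Charts of the Sphere

Each chart of $\mathbb S^2\subset\mathbb R^3$ below satisfies Assumption 12 of Matteucci and Kalinke (2026). The first and third show that this assumption alone does not make (1) characterizing. Their general lifting theorem is unaffected. Write $\varphi$ for the longitude and $e_3$ for the north pole.

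**Equal-Area Coordinates** For $\theta=(y_3,\varphi)$ we have $J\equiv1$. Under the uniform model, $\mathbb E[\partial_{\theta_1}f]=(f(e_3)-f(-e_3))/2$. Hence the Stein identity fails.

**Polar Coordinates** With colatitude $\vartheta$, we have $\sigma_1=\cot\vartheta$. Since $\int_0^\pi\cot^2\vartheta\,\sin\vartheta\,d\vartheta=\infty$, every model has $\mathbb E_Q\|\psi_Q\|^2=\infty$. In particular, the feature map is not sub-exponential.

**Stereographic Coordinates** The fields $V_i$ extend smoothly and vanish to second order at the pole of projection. So $\psi_Q$ vanishes there, and the point mass at that pole has discrepancy zero from every model. Correspondingly, $J=4(1+|\theta|^2)^{-2}$ violates Theorem 5(b).

**Mercator Coordinates** For $y=(\operatorname{sech}t\cos\varphi,\operatorname{sech}t\sin\varphi,\tanh t)$ we get
$$
V_1=e_3-y_3y,\qquad V_2=e_3\times y,\qquad \sigma=(-2y_3,0),\qquad J=\operatorname{sech}^2t .
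$$
This chart is smooth, and it is characterizing by Theorem 5.

### 4.2 Standard Response Spaces

**Corollary 11.** *Smooth characterizing charts exist exactly as follows.*

| Response space | A smooth characterizing chart exists |
|---|---|
| Tori, $\mathbb{RP}^n$, $\mathbb{CP}^n$ | always |
| $\mathbb S^d$ | iff $d=2$ or $d$ is odd |
| $SO(n)$, $n\ge2$, and $\mathrm{St}(p,n)$, $2\le p<n$ | iff $n\le4$ |
| $\mathrm{Gr}(p,\mathbb R^n)$ and $\mathrm{Gr}(p,\mathbb C^n)$, $2\le p\le n-2$ | never |
| Closed surfaces | iff $\chi\ge0$ |

*For surfaces, $\chi\ge0$ is also necessary and sufficient for some chart to satisfy (U) and (L).*

The proof is in Appendix A.8. On the excluded spaces, a smooth characterizing CKSD needs a feature map other than (1), such as the coordinate-free ones cited in Section 1.

## A PROOFS

### A.1 Proof of Lemma 3

For $f\in\mathcal H_\ell$, the reproducing property gives, on $U$,
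$$
\langle f,(\psi_Q)_i\rangle=V_if+(V_i\log q+\sigma_i)f=q^{-1}\big(V_i(qf)+\sigma_i\,qf\big). \tag{3}
$$

(a) Fix $z\in\mathcal Y$. By Assumption 1(ii), there are $f_0,\dots,f_d\in\mathcal H_\ell$ such that the pairs $(qf_k,d(qf_k))$ are linearly independent at $z$. Near $z$, (3) is then an invertible linear system for $(\sigma_i,V_i)$ with smooth coefficients. So $\sigma_i$ and $V_i$ inherit the regularity of $\psi_Q$. The converse holds because $y\mapsto\ell(\cdot,y)$ is smooth.

(b) Integrate (3), and use that $q\mathcal H_\ell$ is dense in $C^1(\mathcal Y)$.

(c) Assume (U). Taking $P=Q$ gives $\mathbb E_Q\psi_Q=0$. Let $\nu,\nu'$ be probability measures with smooth densities supported near $y,y'\in U$. For small $\varepsilon>0$, the measure $P=Q+\varepsilon(\nu-\nu')$ lies in $\mathcal S$, and $W_1(P,Q)=\varepsilon W_1(\nu,\nu')$ by duality. Hence
$$
\|\mathbb E_\nu\psi_Q-\mathbb E_{\nu'}\psi_Q\|\le C\,W_1(\nu,\nu').
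$$
Shrinking the supports shows that $\psi_Q$ is $C$-Lipschitz on the dense set $U$, so the chart is Lipschitz. Conversely, a Lipschitz chart has $\mathbb E_Q\psi_Q=0$ by the divergence theorem, and so it satisfies (U).

For a Lipschitz chart, $\mathrm{KSD}_Q$ is weakly continuous on the compact set $\mathcal M_1^+(\mathcal Y)$, in which $\mathcal S$ is dense. Thus (L) holds iff $Q$ is its only zero. ∎

### A.2 The Action Generated by a Lipschitz Chart

Fix a Lipschitz chart. The brackets $[V_i,V_j]$ vanish on $U$, so the flows commute by Theorem B.1. They define an action $(\phi_t)_{t\in\mathbb R^d}$ by maps that are bi-Lipschitz, uniformly for bounded $t$. Each orbit map $t\mapsto\phi_ty$ is $C^1$, with partial derivatives $V_i(\phi_ty)$.

The space $\mathfrak h_y=\{v:V_v(y)=0\}$ consists of the directions whose flows fix $y$, so it is constant along orbits. Hence $Z$ is a compact invariant null set. The orbits outside $Z$ are open, and they are the components of $\mathcal Y\setminus Z$.

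Let $\omega$ be the Riemannian volume form of a local orientation, and put $\Delta=\omega(V_1,\dots,V_d)$, so that $J=|\Delta|$. Then
$$
d\Delta=\sum_{i=1}^d\sigma_i\,\omega(V_1,\dots,V_{i-1},\,\cdot\,,V_{i+1},\dots,V_d). \tag{4}
$$
Indeed, on $U$ both sides take the value $\sigma_i\Delta$ on $V_i$. Since $\Delta$ and the right-hand side are Lipschitz, $\Delta$ is $C^{1,1}$ and (4) holds everywhere. In particular, $J(\phi_ty)\le e^{C|t|}J(y)$.

An orbit map identifies each open orbit $\mathcal O$ with a group $G=\mathbb R^d/\Gamma$, where $\Gamma$ is discrete. In the coordinate $t$ of $G$,
$$
d\mathrm{vol}=J\,dt,\qquad \partial_{t_i}(fJ)=(V_if+\sigma_if)J . \tag{5}
$$
If there is only one open orbit, it is dense. Then $\Gamma$ acts trivially on $\mathcal Y$, so $G$ acts on $\mathcal Y$, freely on $\mathcal O$.

Finally, the integrability condition in Theorem 5(b) is equivalent to
$$
\int_{\mathcal Y}J^{-a}\,d\mathrm{vol}<\infty\quad\text{for all }a\in(0,1). \tag{6}
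$$

**Lemma A.1 (Order of vanishing).** *Assume (6), and let $j=\dim\mathfrak h_z\ge1$. Then $J(y)$ is not $O(\operatorname{dist}(y,z)^{j+1})$ as $y\to z$.*

*Proof.* Suppose that it is. On a complement of $\mathfrak h_z$, the map $t\mapsto\phi_tz$ is bi-Lipschitz near $0$. For small $r$, we can therefore choose at least $c\,r^{-(d-j)}$ values $t$ with $|t|\le1$ for which the sets $\phi_t(B(z,r))$ are disjoint. Each has volume at least $c\,r^d$, and $J\le Cr^{j+1}$ on each. Hence
$$
\int J^{-a}\,d\mathrm{vol}\ge c'\,r^{\,j-a(j+1)} .
$$
For $a>j/(j+1)$, letting $r\to0$ contradicts (6). ∎

### A.3 Proof of Theorem 5

**(a) ⇒ (b).** On any open orbit $\mathcal O$, the function $fJ$ and its derivatives in (5) are integrable over $G$. These derivatives therefore integrate to zero, so $\mathrm{vol}|_{\mathcal O}$ is a Stein measure. By (a), there is only one open orbit. If $Z=\emptyset$, we are done.

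Otherwise, for $f\in C^1(\mathcal Y;\mathbb R^d)$ write $\mathcal Af=\sum_i(V_if_i+\sigma_if_i)$. Suppose that no $\mathcal Af$ is strictly negative on $Z$. The Hahn–Banach theorem then separates the subspace $\{\mathcal Af|_Z\}$ of $C(Z)$ from the open cone of negative functions. This yields a Stein measure on the null set $Z$, contrary to (a).

After scaling, there are thus an $f$, a compact set $B\subset\mathcal O$ and a constant $M$ with
$$
\mathcal Af\le-1+M\mathbf 1_B .
$$
We use this as a Foster–Lyapunov drift condition. Let $\rho$ be the distance to the origin in $G$, and put $c=1/(2\|f\|_\infty)$ and $h_R=e^{c\min(\rho,R)}$. The weight $h_R$ is bounded and satisfies $|\nabla h_R|\le c\,h_R$. By (5),
$$
0=\int_G\sum_i\partial_{t_i}(h_Rf_iJ)\,dt\le\int_Gh_R\big(-\tfrac12+M\mathbf 1_B\big)J\,dt .
$$
Letting $R\to\infty$ gives $\int_Ge^{c\rho}J\,dt<\infty$. Since $G$ has polynomial volume growth, Hölder's inequality yields
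$$
\int_GJ^\varepsilon dt\le\Big(\int_Ge^{c\rho}J\,dt\Big)^{\varepsilon}\Big(\int_Ge^{-c\varepsilon\rho/(1-\varepsilon)}dt\Big)^{1-\varepsilon}<\infty .
$$
This is (6).

**(b) ⇒ (c).** Suppose that $z\in Z$ and $\sigma_v(z)=0$ for all $v\in\mathfrak h_z$. After a linear change of $\theta$, the first $j$ coordinate vectors form a basis of $\mathfrak h_z$. At distance $r$ from $z$, both $V_i$ and $\sigma_i$ are $O(r)$ for $i\le j$. Every term of (4) has $j$ such factors, so $d\Delta=O(r^j)$. As $\Delta(z)=0$, we get $J=O(r^{j+1})$, contradicting Lemma A.1.

**(c) ⇒ (a), for a smooth chart.** Let $\mu$ be a Stein measure and $\mathcal O=\mathcal Y\setminus Z$. Apply (2) and (5) to $f=g/J$ with $g\in C_c^\infty(\mathcal O)$. This shows that $J^{-1}\mu|_{\mathcal O}$ has zero distributional gradient on the connected group $G$. Hence $\mu|_{\mathcal O}$ is a multiple of $\mathrm{vol}$, and so $\mu'=\mu|_Z$ also satisfies (2).

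Suppose that $\mu'\ne0$. Choose $z\in\operatorname{supp}\mu'$ minimizing $j=\dim\mathfrak h_z$, and choose $v\in\mathfrak h_z$ with $\sigma_v(z)>0$. Let $\Pi(y)$ be the spectral projection of the Gram matrix of $V_1(y),\dots,V_d(y)$ for its $j$ smallest eigenvalues. It is smooth near $z$.

If $y\in\operatorname{supp}\mu'$ is near $z$, then $\dim\mathfrak h_y=j$, and $\Pi(y)$ projects onto $\mathfrak h_y$. This space is constant along the orbit of $y$, so $(V_i\Pi)(y)=0$. Take $f=\eta\,\Pi v$, where $\eta\ge0$ is a smooth bump with small support and $\eta(z)>0$. On $\operatorname{supp}\mu'$,
$$
\mathcal Af=V_{\Pi v}\eta+\eta\,\sigma_{\Pi v}=\eta\,\sigma_{\Pi v}.
$$
This is nonnegative, and positive at $z$. Thus $\int\mathcal Af\,d\mu'>0$, contradicting (2). ∎

### A.4 Proof of Theorem 6

By Lemma 3, the chart is Lipschitz and characterizing. So Theorem 5(b) and (c) hold, and there is one open orbit $\mathcal O\cong\mathbb R^d/\Gamma$.

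(a) It suffices to show that $\Gamma\neq0$, since $G$ then contains a circle. Suppose that $\mathcal O\cong\mathbb R^d$. By Theorem 5(c), the continuous map $\sigma:\mathcal Y\to\mathbb R^d$ has no zero on $Z$. Its zeros therefore lie in a ball of $\mathcal O$.

On $\mathcal O$, the map $-\sigma$ is the gradient of $-\log J$. This function tends to infinity at infinity, because each set $\{J\ge\varepsilon\}$ is compact. By Theorem B.2, $-\sigma$ has degree one at $0$ on a large ball that contains all its zeros. But a continuous map from a closed $d$-manifold to $\mathbb R^d$ is not surjective, so its degree modulo two is zero at every value. This is a contradiction.

(b) Now $\Delta$ is a global $C^{1,1}$ function. It does not change sign, since $\mathcal O$ is connected. Its zeros are thus critical points, and $J\le C\operatorname{dist}(\cdot,Z)^2$. By (6) with $a=3/4$, the $r$-neighborhood of $Z$ has volume $O(r^{3/2})$. Hence $Z$ has zero $(d-1)$-dimensional Hausdorff measure.

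In a coordinate ball, the projection of $Z$ along any direction is then null. So every segment has arbitrarily small translates that miss $Z$. It follows that every loop based in $\mathcal O$ can be deformed into $\mathcal O$. Thus $\Gamma\cong\pi_1(\mathcal O)$ maps onto $\pi_1(\mathcal Y)$, which is therefore abelian.

Let $T=\operatorname{span}(\Gamma)/\Gamma$, a deformation retract of $G$. If $\chi(\mathcal Y)\ne0$, the Lefschetz theorem gives a fixed point of a topological generator of $T$, and hence of all of $T$. Moving the base point to this fixed point contracts the orbit map $T\to\mathcal Y$. The surjection above is then trivial, so $\pi_1(\mathcal Y)$ is trivial.

For the last statement, a surface with $\chi<0$ is aspherical, and its fundamental group has trivial center. Theorem B.4 then contradicts (a). The stated Grassmannians are orientable, with $\pi_1=\mathbb Z/2$ and $\chi=\binom{n/2}{p/2}$, which contradicts (b). ∎

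### A.5 Proof of Theorem 8

We now write $G$ multiplicatively.

**Sufficiency.** Let $\mathcal Y=(G\times E_\Sigma)/L$, so that $\dim G=d$ and $G\cong\mathbb R^d/\Gamma$. The group $G$ acts smoothly through the first factor. The image of $G\times L$ is a free open orbit with null complement. Restricting its orbit map to the interior of a fundamental domain of $\Gamma$ gives a smooth chart.

Consider a point $z=[g,w]$ with $w_l=0$. Multiplying the $l$th coordinate by $e^u$ defines a flow on $G\times E_\Sigma$. It descends to the action of a one-parameter subgroup of $\lambda(F_l^\times)$, which is the flow of some $V_v$. It fixes the $L$-orbit of $(g,w)$ pointwise, and its Jacobian there is $e^{u\dim F_l}$. Hence $V_v(z)=0$ and $\sigma_v(z)=\dim F_l\neq0$. So Theorem 5(c) holds, and the chart is characterizing.

**Necessity.** Take a smooth characterizing chart. Then (6) holds, and $G$ acts smoothly with a single open orbit $\mathcal O=Gy_0$, which is free and dense. Fix $z\in Z$, with stabilizer $H\subset G$ and $j=\dim\mathfrak h_z$.

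*Step 1: the linearized fields form an algebra.* For $v\in\mathfrak h_z$, let $A_v=DV_v(z)$. Since the fields commute, the $A_v$ commute and vanish on $T_0=\operatorname{span}\{V_i(z)\}$. They therefore act on the $j$-dimensional normal space $N=T_z\mathcal Y/T_0$.

Arrange that the first $j$ coordinate vectors span $\mathfrak h_z$. In local coordinates $\xi$ centered at $z$,
$$
\det(V_1,\dots,V_d)(\xi)=\det\big(A_1\xi,\dots,A_j\xi,V_{j+1}(z),\dots,V_d(z)\big)+O(|\xi|^{j+1}).
$$
By Lemma A.1, the leading term is not identically zero. Hence there is a $w_0\in N$ for which $v\mapsto A_vw_0$ is a bijection $\mathfrak h_z\to N$.

Let $\mathsf A=\{A_v:v\in\mathfrak h_z\}\subseteq\operatorname{End}(N)$, a space of dimension $j$. An operator that commutes with $\mathsf A$ is determined by its value at $w_0$. So the commutant of $\mathsf A$ has dimension at most $j$. It contains $\mathsf A$, and hence equals it. Thus $\mathsf A$ is a commutative algebra with unit. We identify $N$ with $\mathsf A$ through $A\mapsto Aw_0$.

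*Step 2: the action is linear on an invariant neighborhood.* Choose $v_0\in\mathfrak h_z$ with $A_{v_0}=-I$ on $N$. Identify $N$ with the $(-1)$-eigenspace of $A_{v_0}$ in $T_z\mathcal Y$, which is a complement of $T_0$. Theorem B.3 gives an injective immersion $\iota:N\to\mathcal Y$ with $\phi_{uv_0}\iota(w)=\iota(e^{-u}w)$.

An element $h\in H$ fixes $z$ and commutes with this flow, so it preserves the image of $\iota$. If $h\iota(w)=\iota(w')$, then $h\iota(e^{-u}w)=\iota(e^{-u}w')$ for all $u$. Comparing first-order terms as $u\to\infty$ gives $w'=Dh(z)w$. Thus $\iota$ is $H$-equivariant. We obtain a $G$-equivariant map from the associated vector bundle over $G/H$,
$$
\Phi:G\times_HN\to\mathcal Y,\qquad[g,w]\mapsto g\,\iota(w).
$$

The differential of $\Phi$ is invertible at $[1,0]$. Every orbit in the bundle comes arbitrarily close to this point, so $\Phi$ is a local diffeomorphism everywhere. Suppose that $g\iota(w)=\iota(w')$. Applying $\phi_{uv_0}$ and letting $u\to\infty$ gives $gz=z$. Then $g\in H$ and $[g,w]=[1,w']$. Hence $\Phi$ is a diffeomorphism onto an invariant open set, which we call the *tube* of the orbit $Gz$. It contains $\mathcal O$, which is dense.

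*Step 3: the algebra is a product of fields.* Each $Dh(z)$ commutes with $\mathsf A$, so $H$ acts on $N$ through a homomorphism $H\to\mathsf A^\times$. The orbit of $[g,w]$ is open iff $\mathsf Aw=\mathsf A$, that is, iff $w\in\mathsf A^\times$. Since $G$ acts freely and transitively on $\mathcal O$, the map $H\to\mathsf A^\times$ is an isomorphism.

Decompose $\mathsf A=\prod_k\mathsf A_k$ into local algebras, with residue fields $F'_k\in\{\mathbb R,\mathbb C\}$. Let $\bar w_k\in F'_k$ be the residue of $w$. Near $z$, use $w$ and a complement of $\mathfrak h_z$ as coordinates. The fields are then the linear maps $w\mapsto A_vw$ and the translations in the complement. Up to a factor bounded above and below, $J$ is therefore the absolute determinant of multiplication by $w$, namely
$$
\prod_k|\bar w_k|^{\dim\mathsf A_k}.
$$
Condition (6) forces $a\dim\mathsf A_k<\dim F'_k$ for every $a<1$. Hence $\mathsf A_k=F'_k$ for all $k$.

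*Step 4: gluing the tubes.* The orbits in a tube correspond to the sets of coordinates of $w$ that vanish. By compactness, there are finitely many orbits in total. Let $\mathcal O_1,\dots,\mathcal O_m$ be those whose algebra is a single field, say $F_1,\dots,F_m$. Step 3 identifies their stabilizers with the groups $F_l^\times$. The product of these embeddings is a homomorphism $\lambda:L\to G$.

To an orbit $\mathcal O'$ assign the set $I=\{l:\mathcal O'\subseteq\overline{\mathcal O_l}\}$. In the tube of $\mathcal O'$, these $\mathcal O_l$ are the orbits on which exactly one coordinate vanishes. That coordinate is the normal space of $\mathcal O_l$, so it is $F_l$, after a complex conjugation if necessary. Write $F_I=\prod_{l\in I}F_l$ and $L_I=\prod_{l\in I}F_l^\times$. Then $\lambda$ maps $L_I$ isomorphically onto the stabilizer of $\mathcal O'$. After composing $\Phi$ with an element of $G$, the tube is the image of
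$$
\Phi_I:G\times_{L_I}F_I\to\mathcal Y,\qquad\Phi_I[1,(1,\dots,1)]=y_0 .
$$
The orbit $\mathcal O'$ contains the limit of $\lambda(a)y_0$ as $a\in L_I$ tends to $0$, so $I$ determines $\mathcal O'$. The orbits in its tube have the subsets of $I$ as their index sets. Hence the index sets form a simplicial complex $\Sigma$ that contains all singletons.

The open sets $E_I=F_I\times L_{I^c}$, for $I\in\Sigma$, cover $E_\Sigma$. On $G\times E_I$, define
$$
\Theta(g,w)=\Phi_I[g\lambda(w_{I^c}),w_I].
$$
Each of these maps equals $g\lambda(w)y_0$ on the dense set $G\times L$. They therefore combine into one smooth $L$-invariant map $\Theta:G\times E_\Sigma\to\mathcal Y$. The orbit of $\Theta(g,w)$ has index set $\{l:w_l=0\}$, so the preimage of the $I$th tube is exactly $G\times E_I$. There, the substitution $g'=g\lambda(w_{I^c})$ turns $\Theta$ into the projection
$$
(G\times F_I)\times L_{I^c}\to G\times_{L_I}F_I .
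$$
Thus $\Theta$ is a principal $L$-bundle over $\mathcal Y$. The action of $L$ is free and proper, with quotient $\mathcal Y$. ∎

### A.6 Proof of Corollary 9

We use the presentation constructed in Appendix A.5.

(a) Write $G\cong\mathbb R^k\times(\mathbb S^1)^{d-k}$, and take a maximal $I\in\Sigma$. Its orbit $G/\lambda(L_I)$ is closed in $\mathcal Y$, hence compact. Since $L_I$ is the product of $\mathbb R^{|I|}$ and a compact group, $k\le|I|$. Also, $\{\pm1\}^I$ embeds in $G$, so $|I|\le d-k$. Hence $d-k\ge d/2$.

For the other parts, note that $G$ and $L$ have no homotopy above degree one. The exact sequence of the bundle $\Theta$ gives $\pi_i(\mathcal Y)\cong\pi_i(E_\Sigma)$ for $i\ge3$, together with the exact sequence
$$
0\to\pi_2(E_\Sigma)\to\pi_2(\mathcal Y)\to\pi_1(L). \tag{7}
$$

Since $\mathcal Y$ is not a torus, $m\ge1$. Moreover $[m]\notin\Sigma$, since otherwise $\mathcal Y$ would be a vector bundle of positive rank. Choose $I\notin\Sigma$ minimizing $\dim F_I$, and put $s=\dim F_I-1$. Then $|I|\ge2$, and all proper subsets of $I$ lie in $\Sigma$.

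We use two observations familiar from toric topology (Buchstaber and Panov, 2015). First, $E_\Sigma$ is the complement of finitely many linear subspaces of codimension at least $s+1$, so it is $(s-1)$-connected. Second, the maps $w_I\mapsto(w_I,1,\dots,1)$ and $w\mapsto w_I$ exhibit $F_I\setminus\{0\}\simeq\mathbb S^s$ as a retract of $E_\Sigma$. So $\pi_i(\mathbb S^s)$ is a direct summand of $\pi_i(E_\Sigma)$ for $i\geq2$.

(b) If $F_l=\mathbb R$, then $\Delta$ changes sign across $\mathcal O_l$, by the coordinates in Step 3. This is impossible on an orientable manifold, because $\mathcal O$ is connected. So every $F_l$ is $\mathbb C$, and $s\ge3$ is odd.

(c) Since $G\times E_\Sigma$ is connected, $\pi_1(\mathcal Y)$ maps onto $\pi_0(L)$. Hence at most one $F_l$ is real, and $s\ge2$. If $s=2$, both $\pi_2(\mathcal Y)$ and $\pi_3(\mathcal Y)$ contain $\mathbb Z$. If $s\ge3$, then (7) embeds $\pi_2(\mathcal Y)$ in a free abelian group. The first nontrivial group in degree at least three is then $\pi_s(\mathcal Y)$, which contains $\mathbb Z$. ∎

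### A.7 Proof of Proposition 10

Let $U$ be the complement of the cut locus of a point. It has full volume and is diffeomorphic to a star-shaped open set, so there is a diffeomorphism $\Psi:\mathbb R^d\to U$. We slow this chart down radially. With $J_\Psi$ its volume element, put
$$
M(\rho)=1+\sup_{|\xi|\le\rho}\big(\|D\Psi(\xi)\|+|\nabla\log J_\Psi(\xi)|\big).
$$
Choose a smooth nonincreasing function $b>0$ on $[0,\infty)$ that is constant near $0$, has bounded derivative, and satisfies $b(\rho)\le1/((\rho+1)M(\rho+1))$. The solution of $g'=b(g)$, $g(0)=0$, is a diffeomorphism of $[0,\infty)$ that is linear near $0$.

Let $R(\theta)=g(r)\theta/r$, where $r=|\theta|$. The singular values of $DR$ are $g'$ and $g/r$. Once $g\ge1$, both are at most $1/M(g)$, because
$$
r=\int_0^g\frac{d\rho}{b(\rho)}\ge\frac1{b(g-1)}\ge g\,M(g).
$$
The radial derivative of $\log\det DR$ is $b'(g)+(d-1)(g'/g-1/r)$, which is bounded. So the chart $\Psi\circ R$ has bounded $V_i$ and $\sigma_i$, and each $\psi_Q$ is bounded.

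By boundedness, the proof of Lemma 3(b) applies to every absolutely continuous $P$. Also, (5) holds on $\Omega=\mathbb R^d$. As in Appendix A.3, $\mathrm{vol}$ satisfies (2), and every solution of (2) carried by $U$ is a multiple of $\mathrm{vol}$. ∎

### A.8 Proof of Corollary 11

**Existence.** Tori are of toric type, and so are products of manifolds of toric type. Suppose that a closed subgroup $L'\subset L$ acts freely and properly on $E_\Sigma$, and that $G=L/L'$ is connected. Then $(G\times E_\Sigma)/L\cong E_\Sigma/L'$. This covers
$$
\mathbb S^{2n+1}=\frac{\mathbb C^{n+1}\setminus0}{\mathbb R_{>0}},\quad
\mathbb{RP}^{2n+1}=\frac{\mathbb C^{n+1}\setminus0}{\mathbb R^\times},\quad
\mathbb{CP}^n=\frac{\mathbb C^{n+1}\setminus0}{\mathbb C^\times},\quad
\mathbb{RP}^{2n}=\frac{(\mathbb R\times\mathbb C^n)\setminus0}{\mathbb R^\times}.
$$
Hence $\mathbb S^2\cong\mathbb{CP}^1$, $SO(2)\cong\mathbb S^1$, $SO(3)\cong\mathbb{RP}^3$, $SO(4)\cong\mathbb S^3\times SO(3)$ and $\mathrm{St}(2,4)\cong\mathbb S^3\times\mathbb S^2$ are of toric type. Finally, take $G=\mathbb C^\times$, $E_\Sigma=\mathbb R^2\setminus0$ and $\lambda(a_1,a_2)=a_1/a_2$. The quotient closes both ends of the cylinder $G$ with a Möbius band, so it is the Klein bottle. Theorem 8 now gives all the positive entries.

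**Non-existence.** Theorem 6 excludes the surfaces with $\chi<0$ and $\mathrm{Gr}(2,\mathbb R^4)$. For the remaining cases we use Theorem B.5. Call the first nontrivial $\pi_i$ with $i\ge3$ the *leading group*. On an orientable manifold, Corollary 9(b) requires it to be infinite and of odd degree.

- For $\mathbb S^d$ with $d\ge4$ even, and for $\mathrm{Gr}(p,\mathbb C^n)$, the leading group has even degree.
- Stiefel manifolds are orientable. If $n-p\ge3$, the leading group of $\mathrm{St}(p,n)$ is finite or has even degree.
- If $n-p\le2$ and $n\ge5$, then $\mathrm{St}(p,n)=SO(n)/SO(n-p)$ has $\pi_3=\mathbb Z$ and $\pi_6=0$. Corollary 9(b) forces $s=3$, which is impossible because $\pi_6(\mathbb S^3)\ne0$.
- If $3\le p\le n-3$, then $\mathrm{Gr}(p,\mathbb R^n)$ has $\pi_1=\pi_2=\mathbb Z/2$, contrary to Corollary 9(c).
- For $n\ge5$, the manifold $\mathrm{Gr}(n-2,\mathbb R^n)\cong\mathrm{Gr}(2,\mathbb R^n)=\mathrm{St}(2,n)/O(2)$ has the leading group of $\mathrm{St}(2,n)$. For odd $n$ it is finite, contrary to Corollary 9(c). For even $n$ the manifold is orientable and the degree $n-2$ is even.

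The final statement on surfaces follows from Lemma 3(c) and Theorem 6. ∎

## B EXTERNAL RESULTS

**Theorem B.1** (Rampazzo and Sussmann, 2007). *If the Lie bracket of two Lipschitz vector fields on a closed manifold vanishes almost everywhere, then their flows commute.*

**Theorem B.2** (Krasnosel'skii; see Amann, 1982). *Let $f\in C^1(\mathbb R^d)$ tend to infinity at infinity, with $\nabla f\ne0$ outside a bounded set. Then $\nabla f$ has Brouwer degree one at $0$ on all sufficiently large balls about the origin.*

**Theorem B.3** (Strong stable manifold theorem, Hirsch et al., 1977, combined with the linearization theorem of Sternberg, 1957). *Let $W$ be a smooth vector field on $\mathcal Y$ with flow $\varphi_u$ and $W(z)=0$. Suppose that $T_z\mathcal Y=N\oplus T_0$, with $DW(z)=-I$ on $N$ and $DW(z)=0$ on $T_0$. Then the set of $y$ with $\operatorname{dist}(\varphi_uy,z)=O(e^{-u/2})$ as $u\to\infty$ is the image of a smooth injective immersion $\iota:N\to\mathcal Y$. It can be chosen so that $\iota(0)=z$, $D\iota(0)$ is the inclusion, and $\varphi_u\iota(w)=\iota(e^{-u}w)$.*

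**Theorem B.4** (Conner and Raymond, 1970). *If a circle acts continuously and effectively on a closed aspherical manifold, then the center of the fundamental group contains $\mathbb Z$.*

**Theorem B.5** (Classical homotopy groups; Steenrod, 1951; Mimura, 1995).

*(a) For $2\le p<n$, the manifold $\mathrm{St}(p,n)$ is $(n-p-1)$-connected. Its group $\pi_{n-p}$ is $\mathbb Z$ if $n-p$ is even and $\mathbb Z/2$ otherwise.*

*(b) For $n\ge5$, we have $\pi_3(SO(n))=\mathbb Z$ and $\pi_6(SO(n))=0$. Also, $\pi_3(\mathbb S^2)=\mathbb Z$ and $\pi_6(\mathbb S^3)=\mathbb Z/12$.*

*(c) Let $2\le p\le n-2$. Then $\mathrm{Gr}(p,\mathbb C^n)$ has $\pi_3=0$ and $\pi_4=\mathbb Z$. The manifold $\mathrm{Gr}(p,\mathbb R^n)$ has $\pi_1=\mathbb Z/2$ and is orientable iff $n$ is even. It has $\pi_2=\mathbb Z/2$ if $3\le p\le n-3$.*
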